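# On Goldstein Subgradients of Spectral Functions

Claude

*Autonomous unpublished manuscript*

Let $F$ be a spectral function of real symmetric $m\times m$ matrices, $L$-Lipschitz for the Schatten $p$-norm with $1<p\le\infty$, and let $s_F$ be the associated symmetric function. We compare their Goldstein subdifferentials, that is, the convex hulls of the Clarke subgradients over a ball. For $t\ge1$, the diagonal of a Goldstein $\delta$-subgradient of $F$ at $Z$, in an eigenbasis of $Z$, lies within $C_pLt^{-\min(p,2)}$ of a Goldstein $t\delta$-subgradient of $s_F$, with $C_p$ independent of $m$. No finite $t$ removes the error, and the order $t^{-2}$ is optimal for $p\ge2$.

For the operator norm we use a refinement of Birkhoff's theorem. Let $U$ be orthogonal with $\|\operatorname{diag}x-U(\operatorname{diag}y)U^T\|_\infty\le\delta$. Then, for each $t\ge1$, the matrix $(U_{ij}^2)$ is a convex combination of permutation matrices $P$ in which those with $\|Py-x\|_\infty>t\delta$ have total weight at most $\pi^2/t^2$. The best bound valid in all dimensions is $(1+o(1))/t^2$ as $t\to\infty$.

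*Keywords:* Spectral function, Goldstein subgradient, Clarke subgradient, Birkhoff's theorem, orthostochastic matrix, eigenvalue perturbation

*2020 Mathematics Subject Classification:* Primary: 49J52, 15B51, Secondary: 15A42, 90C26

## 1. Introduction

This paper concerns functions of a symmetric matrix that depend only on its eigenvalues, and the subgradients that such a function has *near* a given matrix.

We write $\mathbf S(m)$, $\mathbf O(m)$ and $\mathbf P(m)$ for the real symmetric, orthogonal and permutation matrices of order $m$, and we set $O\star X=OXO^T$. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order. A function $F$ on $\mathbf S(m)$ is *spectral* if it is invariant under $\star$. Then $F=s_F\circ\lambda$, where $s_F=F\circ\operatorname{diag}$ is symmetric. The Clarke subdifferentials of the two functions are related by

$$\overline\partial F(Z)=\operatorname{Trans}_Z\star\operatorname{diag}\overline\partial s_F(\lambda(Z)),\tag{1}$$

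where $\operatorname{Trans}_Z=\{O\in\mathbf O(m)\mid Z=O\star\operatorname{diag}\lambda(Z)\}$. This is due to Lewis [11], [12] for locally Lipschitz $F$, and to Ciligot-Travain and Traore [6, Theorem 5.8] for lower semicontinuous $F$.

Algorithms for nonsmooth nonconvex problems usually certify stationarity with a larger set, introduced in [9] (see also [5], [14]).

**Definition 1.1 (Goldstein subgradients).** Let $h$ be a Lipschitz function on a finite dimensional normed space, and let $\delta>0$. We set

$$\partial_\delta h(z)=\operatorname{co}\bigcup_{\|z'-z\|\le\delta}\overline\partial h(z'),$$

and we denote by $\sigma_h(z,\delta)$ the least dual norm of an element of $\partial_\delta h(z)$.

We ask what remains of (1) for these sets. In particular, if $Z$ is Goldstein stationary for $F$, is $\lambda(Z)$ Goldstein stationary for $s_F$?

The convexity argument of [6] applies Birkhoff's theorem to the group of permutations that fix $\lambda(Z)$. Here we need the permutations that move $\lambda(Z)$ only a little, and these do not form a group. The projection map of [6] does not help either, because its domain shrinks with the gaps between eigenvalues. We therefore proceed in two steps.

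First, we prove a localized form of Birkhoff's theorem for the matrix of squared overlaps between the eigenvectors of two nearby symmetric matrices. It is exact for the operator norm, where we also find the sharp asymptotic constant (Theorem 3.4). It is approximate for the Schatten norms with $1<p<\infty$ (Theorem 4.3).

Secondly, we answer the question. If $1<p\le\infty$, $F$ is $L$-Lipschitz for the Schatten $p$-norm and $t\ge1$, then

$$\sigma_{s_F}(\lambda(Z),t\delta)-C_pLt^{-\min(p,2)}\ \le\ \sigma_F(Z,\delta)\ \le\ \sigma_{s_F}(\lambda(Z),\delta).\tag{2}$$

The constant depends neither on $m$ nor on the spectrum of $Z$ (Theorem 5.1). An error of order $t^{-2}$ already occurs for $m=3$ (Theorem 5.2). For the operator norm we also obtain an approximate version of the whole formula (1) (Theorem 5.3). We do not treat the trace norm, and we do not know whether the exponent in (2) is optimal for $1<p<2$.

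Let us review the related work. Formulas of type (1) have been given shorter proofs [7] and have been extended to Euclidean Jordan algebras [13] and to spectral decomposition systems [4]. They describe subgradients at a single point. To our knowledge, Goldstein subgradients have not been considered from this angle.

Two classical arguments are closest to our method. Hoffman and Wielandt [10] applied Birkhoff's theorem to the matrix of squared overlaps, and the case $p=2$ of Theorem 4.3 is just their argument followed by Markov's inequality. Bhatia, Davis and McIntosh [2] combined Fourier analysis with the marriage theorem to produce one permutation that matches two spectra in the operator norm. We borrow their strategy, but we must place almost all the weight of a Birkhoff decomposition on such permutations.

## 2. Preliminaries and notations

The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm of a vector and the Schatten norm of a matrix, and $1/p+1/q=1$. For complex matrices, $\langle S,T\rangle=\operatorname{Tr}(T^*S)$. We write $\preceq$ for the semidefinite order, $(\cdot)_+$ for the positive part, and $\operatorname{diag}^*G$ for the vector of diagonal entries of $G$. A *line* of a matrix is a row or a column. If $\Omega$ is a set of index pairs, $D(\Omega)=\sum_{(i,j)\in\Omega}D_{ij}$.

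We use the following facts from [1, Chapters II–IV]. Every doubly stochastic matrix has a *Birkhoff decomposition*, that is, it is a convex combination of permutation matrices. For symmetric matrices,

$$\|\lambda(X)-\lambda(Y)\|_p\le\|X-Y\|_p,\qquad\|\operatorname{diag}^*G\|_q\le\|G\|_q.\tag{3}$$

If every Ky Fan norm of $S$ is at most that of $T$, then $\operatorname{Tr}\varphi(|S|)\le\operatorname{Tr}\varphi(|T|)$ for every convex nondecreasing $\varphi$.

Until the end of Section 4 we fix $x,y\in\mathbb R^m$ and $U\in\mathbf O(m)$, and we set

$$X=\operatorname{diag}x,\quad Y=U\star\operatorname{diag}y,\quad H=X-Y,\quad D_{ij}=U_{ij}^2,\quad d_{ij}=x_i-y_j.$$

The matrix $D$ is doubly stochastic. Let $(e_i)$ be the canonical basis and $(u_j)$ the columns of $U$. For a complex matrix $T$, put $T[i,j]=e_i^TTu_j$. Then $\|T\|_2^2=\sum|T[i,j]|^2$ and

$$\mathrm I[i,j]=U_{ij},\qquad H[i,j]=d_{ij}U_{ij},\qquad(e^{\mathrm isX}Te^{-\mathrm isY})[i,j]=e^{\mathrm isd_{ij}}T[i,j].\tag{4}$$

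The unitary matrices $W_s=e^{\mathrm isX}e^{-\mathrm isY}$ satisfy

$$W_s-\mathrm I=\mathrm i\int_0^se^{\mathrm ivX}He^{-\mathrm ivY}\,dv.\tag{5}$$

Hence $\|\mathrm I-W_s\|_\infty\le|s|\,\|H\|_\infty$ and, for $\varphi$ convex and nondecreasing,

$$\operatorname{Tr}\varphi(|\mathrm I-W_s|)\le\operatorname{Tr}\varphi(|sH|).\tag{6}$$

**Definition 2.1 (Cutoff).** A *cutoff* is a function $M=w*w$, where $w\ge0$ is even, Lipschitz, supported in $[-\frac12,\frac12]$, and $\int w^2=1$. It is *smooth* if $w$ is $C^\infty$.

A cutoff takes values in $[0,1]$ and vanishes outside $(-1,1)$. Moreover $M(d)=\mathbb E\,e^{\mathrm i\xi d}$, where $\xi$ is the symmetric random variable with density $|\widehat w|^2/2\pi$. We set $c_0=\mathbb E\xi^2=\int w'^2$. If $\zeta$ is the sum of two independent copies of $\xi$, then

$$1-M(d)^2=\mathbb E(1-\cos\zeta d)\le c_0d^2.\tag{7}$$

In particular $c_0\ge1$. The classical choice $w(s)=\sqrt2\cos\pi s$ on $[-\frac12,\frac12]$ (see [3]) gives $c_0=\pi^2$. For a smooth cutoff, $\xi$ has moments of all orders. If $w$ is unimodal, then $1-M(d)=\frac12\int(w(s)-w(s-d))^2ds\le(\max w)^2|d|$. So, for each $a>1$, there is a smooth cutoff with

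$$1-M(d)\le a|d|.\tag{8}$$

Given a cutoff and $r>0$, we define

$$N_r=\mathbb E\,W_{\xi/r},\qquad\Delta_r=2\mathrm I-N_r-N_r^*=\mathbb E\,|\mathrm I-W_{\xi/r}|^2.$$

By (4), $N_r[i,j]=M(d_{ij}/r)U_{ij}$. Since $N_r$ is a contraction, we have, using (5) for the last bound,

$$(\mathrm I-N_r)(\mathrm I-N_r)^*\preceq\Delta_r\preceq4\mathrm I,\qquad\|\Delta_r\|_\infty\le c_0\|H\|_\infty^2/r^2.\tag{9}$$

## 3. A localized Birkhoff theorem

For $A,B\subset\{1,\dots,m\}$, let $Q_A$ and $Q'_B$ be the orthogonal projections onto $\operatorname{span}\{e_i\mid i\in A\}$ and $\operatorname{span}\{u_j\mid j\in B\}$. Let $V_{A,B}$ be the intersection of their ranges, so that $\dim V_{A,B}\ge|A|+|B|-m$.

We begin with a well-known consequence of the max-flow min-cut theorem [8].

**Lemma 3.1.** *Let $E$ be a nonnegative $m\times m$ matrix and $c>0$. If $E(A\times B)\ge c(|A|+|B|-m)$ for all $A,B$, then $E\ge cD'$ entrywise for some doubly stochastic $D'$.*

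**Proof.** Join a source to each row, and each column to a sink, with capacity $c$. Join row $i$ to column $j$ with capacity $E_{ij}$. The cut with rows $A$ on the source side and columns $B$ on the sink side has capacity $c(m-|A|)+E(A\times B)+c(m-|B|)\ge cm$. So there is a flow of value $cm$. □

**Lemma 3.2.** *Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace of $V_{A,B}$. Then, for every cutoff and every $r>0$,*

$$\sum_{(i,j)\in A\times B}D_{ij}M(d_{ij}/r)^2\ge k-\operatorname{Tr}(\Pi\Delta_r).$$

**Proof.** The left side equals $\|Q_AN_rQ'_B\|_2^2$, which is at least $2\operatorname{Re}\langle Q_AN_rQ'_B,\Pi\rangle-k$. Since $Q_A\Pi Q'_B=\Pi$, this number is $2\operatorname{Re}\operatorname{Tr}(\Pi N_r)-k=k-\operatorname{Tr}(\Pi\Delta_r)$. □

By (9), the loss in Lemma 3.2 is of second order in $H$. The sharp constant requires a finer estimate.

**Proposition 3.3.** *For every $\kappa>1$ there is $t_0>\sqrt\kappa$, depending only on $\kappa$, with the following property. If $\|H\|_\infty\le\delta$ and $t\ge t_0$, then for all $A,B$,*

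$$\sum_{(i,j)\in A\times B,\ |d_{ij}|\le t\delta}D_{ij}\ \ge\ (1-\kappa t^{-2})\dim V_{A,B}.$$

**Proof.** By scaling, assume $\delta=1/t$. Choose a smooth cutoff satisfying (8) with $a^2<\kappa$, and then $\varepsilon\in(0,\frac12)$ with $a^2+2\varepsilon c_0<\kappa$. Take $t$ so large that $c_0\delta^2\le\varepsilon^3/4$. Below, $C$ denotes constants depending only on the cutoff.

Call $n$ the sum to be estimated. Let $\Pi$ be the projection onto $V_{A,B}$, let $k$ be its rank, and put

$$\Psi(T)=\sum_{i,j}(1-M(d_{ij})^2)\,|T[i,j]|^2.$$

Suppose $T=Q_ATQ'_B$. Summing $|U_{ij}-M(d_{ij})T[i,j]|^2\ge0$ over the pairs that occur in $n$ gives

$$n\ge2\operatorname{Re}\langle N_1,T\rangle-\|T\|_2^2+\Psi(T).\tag{10}$$

Define

$$\alpha(s)=\tfrac12\|(e^{\mathrm isX}-e^{\mathrm isY})\Pi\|_2^2,$$

$$\beta(s)=\tfrac12\|e^{\mathrm isX}\Pi e^{-\mathrm isY}-\Pi\|_2^2=\sum_{i,j}(1-\cos sd_{ij})\,|\Pi[i,j]|^2.$$

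Then $\alpha(s)\le ks^2\delta^2/2$, $\operatorname{Re}\langle N_1,\Pi\rangle=k-\mathbb E\alpha(\xi)$ and $\Psi(\Pi)=\mathbb E\beta(\zeta)$. If $\Psi(\Pi)\ge c_0k\delta^2$, then (10) with $T=\Pi$ gives $n\ge k$. So we may assume

$$\Psi(\Pi)\le c_0k\delta^2.\tag{11}$$

*Step 1: comparison of $\beta$ with $\alpha$.* By the singular value decomposition, the ranges of $Q_A-\Pi$ and $Q'_B-\Pi$ have orthonormal bases $(v_l)$ and $(v'_l)$ with $\langle v_l,v'_{l'}\rangle=0$ for $l\ne l'$ and $\langle v_l,v'_l\rangle\ge0$. Number them so that $\langle v_l,v'_l\rangle>\varepsilon$ exactly when $l\le\nu$. Let $\Theta$ be the projection onto $\operatorname{span}\{v_l,v'_l\mid l\le\nu\}$, which has rank at most $2\nu$.

Set $S=(\mathrm I-\Pi)e^{\mathrm isX}\Pi$ and $S'=(\mathrm I-\Pi)e^{\mathrm isY}\Pi$. Expanding the squares gives $\beta(s)-\alpha(s)=\operatorname{Re}\langle S,S'\rangle$. Also $\|S-S'\|_\infty\le|s|\delta$ and $\|S-S'\|_2^2\le2\alpha(s)$. Therefore

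$$\operatorname{Re}\langle\Theta S,\Theta S'\rangle\ge-\tfrac14\|\Theta(S-S')\|_2^2\ge-\nu s^2\delta^2/2.$$

Since $X$ commutes with $Q_A$ and $Y$ with $Q'_B$, the matrices $S_1=(\mathrm I-\Theta)S$ and $S'_1=(\mathrm I-\Theta)S'$ have their columns in the spans of $(v_l)_{l>\nu}$ and $(v'_l)_{l>\nu}$ respectively. Hence $|\langle S_1,S_1'\rangle|\le\frac\varepsilon2(\|S_1\|_2^2+\|S'_1\|_2^2)$. When $\operatorname{Re}\langle S_1,S_1'\rangle$ is negative, this bound is at most $\frac\varepsilon2\|S_1-S'_1\|_2^2\le\varepsilon\alpha(s)$. In all cases $\beta(s)\ge(1-\varepsilon)\alpha(s)-\nu s^2\delta^2/2$, and so

$$\Psi(\Pi)\ge(1-\varepsilon)\mathbb E\alpha(\zeta)-\nu c_0\delta^2.\tag{12}$$

*Step 2: absorbing the term in $\nu$.* Let $J=\sum_{l\le\nu}v_lv_l'^T$. Then $J=Q_AJQ_B'$, $\langle J,\Pi\rangle=0$ and $\Psi(J)\le\|J\|_2^2=\nu$. As $\|\mathrm I-N_1\|_\infty\le\sqrt{c_0}\,\delta\le\varepsilon/2$, we have $\operatorname{Re}\langle N_1,J\rangle\ge\nu\varepsilon/2$. Since $\sqrt\Psi$ is a seminorm,

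$$\Psi(\Pi+\gamma J)\ge(1-\varepsilon)\Psi(\Pi)-(\varepsilon^{-1}-1)\gamma^2\nu.$$

Taking $T=\Pi+\gamma J$ in (10), with $\gamma=\varepsilon^2/2$, we get

$$n\ge k-2\mathbb E\alpha(\xi)+(1-\varepsilon)\Psi(\Pi)+\nu\varepsilon^3/4.$$

Now (12), $c_0\delta^2\le\varepsilon^3/4$ and $\mathbb E\alpha(\zeta)\le c_0k\delta^2$ give

$$n\ge k-\big[2\mathbb E\alpha(\xi)-\mathbb E\alpha(\zeta)\big]-2\varepsilon c_0k\delta^2.\tag{13}$$

*Step 3: the bracket in (13).* The continuous function $1-M(d)^2$ is positive for $d\neq0$, equivalent to $c_0d^2$ at $0$, and equal to $1$ for $|d|\ge1$. So $1-\cos sd\le C(1+s^2)(1-M(d)^2)$, and (11) yields $\beta(s)\le C(1+s^2)k\delta^2$. It follows that

$$\|e^{\mathrm isY}\Pi-\Pi e^{\mathrm isY}\|_2^2=2\|\Pi e^{-\mathrm isY}(\mathrm I-\Pi)\|_2^2\le4\beta(s)\le C(1+s^2)k\delta^2.$$

By (5), $\sqrt{2\alpha(s)}=\big\|\int_0^se^{-\mathrm ivX}He^{\mathrm ivY}\Pi\,dv\big\|_2$. Replacing $e^{\mathrm ivY}\Pi$ by $\Pi e^{\mathrm ivY}$ changes this norm by at most $C|s|(1+|s|)\delta^2\sqrt k$. By (4), the new norm is $\sqrt{2\alpha_0(s)}$, where

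$$\alpha_0(s)=\sum_{i,j}\frac{1-\cos sd_{ij}}{d_{ij}^2}\,|(H\Pi)[i,j]|^2,$$

the quotients being extended by continuity at $d_{ij}=0$. Both norms are at most $|s|\delta\sqrt k$, so $|\alpha(s)-\alpha_0(s)|\le Cs^2(1+|s|)k\delta^3$. Finally, the identity $2(1-M)-(1-M^2)=(1-M)^2$ and (8) give

$$2\mathbb E\alpha_0(\xi)-\mathbb E\alpha_0(\zeta)=\sum_{i,j}\frac{(1-M(d_{ij}))^2}{d_{ij}^2}\,|(H\Pi)[i,j]|^2\le a^2\|H\Pi\|_2^2\le a^2k\delta^2.$$

So (13) implies $n\ge k\big(1-(a^2+2\varepsilon c_0+C\delta)\delta^2\big)$, which proves the claim for large $t$. □

For $t\ge1$, let $\eta(t)$ be the least number with the following property. For all $m,x,y,U$ and $\delta>0$ with $\|H\|_\infty\le\delta$, the matrix $D$ has a Birkhoff decomposition in which the permutations $P$ with $\|Py-x\|_\infty>t\delta$ have total weight at most $\eta(t)$. The decomposition may depend on $t$.

**Theorem 3.4.** *For all $t\ge1$ one has $t^{-2}\le\eta(t)\le\pi^2t^{-2}$. Moreover*

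$$\lim_{t\to\infty}t^2\eta(t)=1.$$

**Proof.** Let $E$ be obtained from $D$ by setting to zero the entries with $|d_{ij}|>t\delta$. Suppose $E$ satisfies the hypothesis of Lemma 3.1 with $0<c<1$. Then $D=cD'+(1-c)D''$, where $D'$ and $D''$ are doubly stochastic and $D'$ is supported in $\{|d_{ij}|\le t\delta\}$. Birkhoff decompositions of $D'$ and $D''$ give one of $D$ with exceptional weight at most $1-c$.

For $t>\pi$ we can take $c=1-\pi^2t^{-2}$, by Lemma 3.2 and (9) with $r=t\delta$ and $c_0=\pi^2$. For $t\le\pi$ the upper bound is trivial. By Proposition 3.3, we can take $c=1-\kappa t^{-2}$ for any $\kappa>1$ once $t$ is large.

For the lower bound, let $x=y=(R,0)$ with $R>t\delta$, and let $U$ be the rotation by an angle $\theta$ with $R\sin\theta=\delta$. Then $\|H\|_\infty=\delta$. The transposition moves $y$ by $R$ and necessarily has weight $\delta^2/R^2$. Let $R\downarrow t\delta$. □

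**Remark 3.5.** By (4), every line sum of $(D_{ij}d_{ij}^2)$ is at most $\delta^2$. Chebyshev's inequality then bounds by $t^{-2}$ the weight of the permutations that are exceptional in one given row. Theorem 3.4 gives asymptotically the same bound for all rows at once.

This does not follow from the line sums alone. For an integer $R\ge2$, let $x=y$ have $R^2$ coordinates at $0$, $R^2$ at $R$, and one at each of $1,\dots,R-1$. Send one unit of mass around the cycle $0\to R\to R-1\to\dots\to1\to0$, spread evenly over equal coordinates, and put the remaining mass on the diagonal. This doubly stochastic matrix satisfies the line sum bounds with $\delta=1$. Yet every permutation in its support moves some coordinate by $R$.

## 4. The Schatten norms

For $p>2$, the sum $\sum D_{ij}|d_{ij}|^p$ is not controlled by $\|H\|_p^p$, as the rotation above shows. We will remove the entries of $D$ with $|d_{ij}|$ too large and then restore the line sums at small cost.

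In the next two lemmas we assume $x=y$, and we fix a smooth cutoff and $t\ge1$. For $\tau>0$, set

$$\Gamma_\tau=(\Delta_\tau-t^{-2}\mathrm I)_+,\qquad\Phi(\tau)=\mathbb E\operatorname{Tr}(\xi^2\tau^{-2}H^2-t^{-2}\mathrm I)_+.$$

For $b\in\mathbb R$, split the indices into

$$I_-=\{i\mid x_i\le b\},\quad I_0=\{i\mid b<x_i\le b+\tau\},\quad I_+=\{i\mid x_i>b+\tau\}.$$

With $A=I_0\cup I_+$ and $B=I_-\cup I_0$, we have $|A|+|B|-m=|I_0|$. Let $\Pi_b$ be the projection onto a subspace of $V_{A,B}$ of dimension $|I_0|$, chosen to depend only on $(A,B)$.

**Lemma 4.1.** $\displaystyle\int_{\mathbb R}\operatorname{Tr}(\Pi_b\Gamma_\tau)\,db\le82\,\tau\,\Phi(\tau).$

**Proof.** By convexity and (6), $\operatorname{Tr}(\Delta_r-c\mathrm I)_+\le\mathbb E\operatorname{Tr}(\xi^2r^{-2}H^2-c\mathrm I)_+$ for $r,c>0$. Put $r_n=2^n\tau$ and $\Sigma_n=(\Delta_{r_n}-4^{-n}\mathrm I)_+$ for $n\ge0$. Then

$$\operatorname{Tr}\Gamma_\tau\le\Phi(\tau),\qquad\operatorname{Tr}\Sigma_n\le4^{-n}\Phi(\tau).$$

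Let $Q_{-1}$ be the coordinate projection for $b<x_i\le b+2\tau$, and $Q_n$ the one for $r_n<x_i-b-\tau\le2r_n$. Then $\Pi_b=\sum_{n\ge-1}Q_n\Pi_b$. Also $\int Q_{-1}\,db=2\tau\mathrm I$, and $\int Q_n\,db=r_n\mathrm I$ for $n\ge0$. In particular,

$$\int\|\Gamma_\tau^{1/2}Q_{-1}\Pi_b\|_2^2\,db\le\int\operatorname{Tr}(\Gamma_\tau Q_{-1})\,db\le2\tau\Phi(\tau).$$

For $n\ge0$ we have $Q_nN_{r_n}Q'_B=0$, since $d_{ij}>r_n$ for the pairs concerned. Hence $Q_n\Pi_b=Q_n(\mathrm I-N_{r_n})\Pi_b$, and (9) gives

$$Q_n\Pi_bQ_n\preceq Q_n\Delta_{r_n}Q_n\preceq4^{-n}Q_n+Q_n\Sigma_nQ_n.$$

Since $\Gamma_\tau\preceq4\mathrm I$, it follows that

$$\int\|\Gamma_\tau^{1/2}Q_n\Pi_b\|_2^2\,db\le r_n\big(4^{-n}\operatorname{Tr}\Gamma_\tau+4\operatorname{Tr}\Sigma_n\big)\le5\cdot2^{-n}\tau\Phi(\tau).$$

We conclude by Minkowski's inequality, because $\big(\sqrt2+\sqrt5\sum_{n\ge0}2^{-n/2}\big)^2<82$. □

**Lemma 4.2.** *Let $x=y$, $t\ge1$ and $2<p<\infty$. There is a doubly stochastic $\widetilde D$ such that every line of $D-\widetilde D$ has $\ell_1$ norm at most $Ct^{-2}$, and*

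$$\sum_{i,j}\widetilde D_{ij}|d_{ij}|^p\le C_p\,t^{p-2}\|H\|_p^p.$$

*Here $C$ is absolute and $C_p$ depends only on $p$.*

**Proof.** Let $h_i=\|He_i\|_2$ and $h'_j=\|Hu_j\|_2$. By (4), their squares are the row and column sums of $(D_{ij}d_{ij}^2)$. By Jensen's inequality,

$$\sum_i\varphi(h_i^2)\le\operatorname{Tr}\varphi(H^2)\quad\text{for convex }\varphi,\tag{14}$$

and likewise for $h'$. Let $K_{ij}=D_{ij}$ if $|d_{ij}|\le t\max(h_i,h'_j)$, and $K_{ij}=0$ otherwise. By Chebyshev's inequality, the line sums of $D-K$ are at most $t^{-2}$. By (14),

$$\sum K_{ij}|d_{ij}|^p\le t^{p-2}\sum D_{ij}d_{ij}^2\big(h_i^{p-2}+h_j'^{\,p-2}\big)\le2t^{p-2}\|H\|_p^p.\tag{15}$$

Put $\theta=(1+2c_0)t^{-2}$. Choose $\Lambda\ge0$ such that $\widetilde D=K/(1+\theta)+\Lambda$ is doubly stochastic and $\Lambda$ is *monotone*: it has no two positive entries $(i,j)$, $(i',j')$ with $x_i>x_{i'}$ and $y_j<y_{j'}$. Such a matrix is obtained by sorting the indices and applying the north-west corner rule to the missing row and column sums. These sums are at most $t^{-2}+\theta$, so the lines of $D-\widetilde D$ have $\ell_1$ norm at most $2(t^{-2}+\theta)$. It remains to bound $\sum\Lambda_{ij}|d_{ij}|^p$.

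Fix $\tau$ and $b$, and keep the notation introduced before Lemma 4.1. Let $k=|I_0|$. As $\widetilde D$ is doubly stochastic, $\widetilde D(I_+\times I_-)=\widetilde D(B\times A)-k$. If $\Lambda(I_+\times I_-)>0$, monotonicity forces $\Lambda(B\times A)=0$. Hence

$$\Lambda(I_+\times I_-)\le\big(K(B\times A)-(1+\theta)k\big)_+.\tag{16}$$

We have $K\le E+E'$, where $E_{ij}=D_{ij}M(d_{ij}/\tau)^2$ and $E'_{ij}=K_{ij}(1-M(d_{ij}/\tau)^2)$. The matrix $E$ vanishes on $I_+\times I_-$ and on $I_-\times I_+$. So $E(A\times B)+E(B\times A)$ is the total of the row sums and column sums of $E$ indexed by $I_0$, which is at most $2k$. Lemma 3.2 now gives

$$E(B\times A)\le k+\operatorname{Tr}(\Pi_b\Delta_\tau)\le(1+t^{-2})k+\operatorname{Tr}(\Pi_b\Gamma_\tau).$$

Put $\omega_i=(h_i^2\tau^{-2}-t^{-2})_++(h_i'^{\,2}\tau^{-2}-t^{-2})_+$. A pair in $B\times A$ either lies in $I_-\times I_+$ or has an index in $I_0$. So, by (7),

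$$E'(B\times A)\le K(I_-\times I_+)+2c_0t^{-2}k+c_0\sum_{i\in I_0}\omega_i.$$

Inserting both estimates in (16), we obtain

$$\Lambda(I_+\times I_-)\le K(I_-\times I_+)+\operatorname{Tr}(\Pi_b\Gamma_\tau)+c_0\sum_{i\in I_0}\omega_i.$$

By (14), Jensen's inequality and $c_0\ge1$, the sum of all the $\omega_i$ is at most $2\Phi(\tau)$. We integrate over $b$ and use Lemma 4.1:

$$\sum\Lambda_{ij}(d_{ij}-\tau)_+\le\sum K_{ij}(-d_{ij}-\tau)_++(82+2c_0)\,\tau\Phi(\tau).$$

Replacing $x$ by $-x$ gives the same inequality with $-d_{ij}$ in place of $d_{ij}$. We add the two and integrate against $p(p-1)\tau^{p-2}d\tau$:

$$\sum\Lambda_{ij}|d_{ij}|^p\le\sum K_{ij}|d_{ij}|^p+C_p\int_0^\infty\tau^{p-1}\Phi(\tau)\,d\tau.$$

For $s\ge0$ one has $\int_0^\infty\tau^{p-1}(s^2\tau^{-2}-t^{-2})_+d\tau\le s^pt^{p-2}/(p-2)$. So the integral of $\tau^{p-1}\Phi(\tau)$ is at most $t^{p-2}\|H\|_p^p\,\mathbb E|\xi|^p/(p-2)$. We conclude with (15). □

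We return to arbitrary $x$ and $y$.

**Theorem 4.3.** *Let $1<p<\infty$, $\delta>0$, $\|H\|_p\le\delta$ and $t\ge1$. There is a convex combination $D'$ of permutation matrices $P$ with $\|Py-x\|_p\le t\delta$ such that every line of $D-D'$ has $\ell_1$ norm at most $C_pt^{-\min(p,2)}$. The constant depends only on $p$.*

**Proof.** By (3), after permuting the coordinates of $y$ and the columns of $U$, we may assume $\|y-x\|_p\le\delta$. If $\widetilde D=\sum\alpha_PP$ is a Birkhoff decomposition of any doubly stochastic matrix, then

$$\sum_P\alpha_P\|Py-x\|_p^p=\sum_{i,j}\widetilde D_{ij}|d_{ij}|^p.\tag{17}$$

Replace by the identity every $P$ with $\|Py-x\|_p>t\delta$. By Markov's inequality, each line changes in $\ell_1$ norm by at most $2(t\delta)^{-p}$ times the quantity (17).

If $p=2$, take $\widetilde D=D$. Then (17) equals $\|H\|_2^2$.

If $1<p<2$, take $\widetilde D=D$ again. Let $\varphi(v)=v^2$ for $0\le v\le2$ and $\varphi(v)=4v-4$ for $v\ge2$. By (4) and (6),

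$$\sum D_{ij}(2-2\cos sd_{ij})=\operatorname{Tr}\varphi(|\mathrm I-W_s|)\le\operatorname{Tr}\varphi(|sH|).$$

Integration against $s^{-1-p}ds$ on $(0,\infty)$ shows that (17) is at most $C_p\delta^p$.

If $p>2$ and $x=y$, take $\widetilde D$ from Lemma 4.2. For general $x$, note that $\|\operatorname{diag}y-Y\|_p\le2\delta$ and $\|Py-x\|_p\le\|Py-y\|_p+\delta$. For $t\ge3$ we apply the case $x=y$ with $2\delta$ and $(t-1)/2$ in place of $\delta$ and $t$. For $t<3$ we take $D'=\mathrm I$. □

## 5. The Goldstein subgradients of a spectral function

From now on, $\mathbf S(m)$ and $\mathbb R^m$ carry the norms $\|\cdot\|_p$, and $\mathcal B_q$ is the closed unit ball of the dual norm in either space. By (3), $F$ is $L$-Lipschitz if and only if $s_F$ is. In that case all their Clarke subgradients lie in $L\mathcal B_q$. Since $s_F$ is symmetric, $\overline\partial s_F(Py)=P\,\overline\partial s_F(y)$ for $P\in\mathbf P(m)$.

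**Theorem 5.1.** *Let $1<p\le\infty$ and let $F:\mathbf S(m)\to\mathbb R$ be an $L$-Lipschitz spectral function. Let $Z\in\mathbf S(m)$, $O\in\operatorname{Trans}_Z$, $\delta>0$ and $t\ge1$. Then*

$$O\star\operatorname{diag}\partial_\delta s_F(\lambda(Z))\subset\partial_\delta F(Z),\tag{18}$$

$$\operatorname{diag}^*\big(O^T\star\partial_\delta F(Z)\big)\subset\partial_{t\delta}s_F(\lambda(Z))+C_pLt^{-\min(p,2)}\mathcal B_q,\tag{19}$$

*with $C_p$ depending only on $p$. In particular (2) holds. For $p=\infty$, one has more precisely*

$$\operatorname{diag}^*\big(O^T\star\partial_\delta F(Z)\big)\subset(1-\eta(t))\,\partial_{t\delta}s_F(\lambda(Z))+\eta(t)L\,\mathcal B_1.\tag{20}$$

**Proof.** By invariance we may assume $O=\mathrm I$ and $Z=\operatorname{diag}x$, with $x=\lambda(Z)$. By (1) and symmetry, $\operatorname{diag}\overline\partial s_F(z)\subset\overline\partial F(\operatorname{diag}z)$ for every $z$. This gives (18).

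The right sides of (19) and (20) are convex, so it suffices to consider $G\in\overline\partial F(Y)$ with $\|Y-Z\|_p\le\delta$. By (1), $Y=U\star\operatorname{diag}y$ and $G=U\star\operatorname{diag}g$, with $y=\lambda(Y)$ and $g\in\overline\partial s_F(y)$. Thus $\operatorname{diag}^*G=Dg$. Every vector $Pg$ lies in $L\mathcal B_q$, and it lies in $\partial_{t\delta}s_F(x)$ when $\|Py-x\|_p\le t\delta$.

For $p=\infty$, the definition of $\eta(t)$ now gives (20). Theorem 3.4 then gives (19) with $C_\infty=2\pi^2$.

For $p<\infty$, take $D'$ from Theorem 4.3, so that $D'g\in\partial_{t\delta}s_F(x)$. By Hölder's inequality, a matrix whose lines have $\ell_1$ norm at most $c$ has norm at most $c$ as an operator on $\ell_q$. Applying this to $D-D'$ gives (19).

Finally, (2) follows from (18), (19) and (3). □

To measure the worst case, let $\kappa_p(t)$ be the supremum of $\sigma_{s_F}(\lambda(Z),t\delta)/L$ over all $m$, all $L,\delta>0$, all $L$-Lipschitz spectral functions $F$, and all $Z$ with $0\in\partial_\delta F(Z)$.

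**Theorem 5.2.** *For $1<p\le\infty$ and $t\ge1$,*

$$\frac1{9t^2}\le\kappa_p(t)\le\frac{C_p}{t^{\min(p,2)}}.$$

*Moreover $t^2\kappa_\infty(t)\to1$ as $t\to\infty$.*

**Proof.** The upper bound follows from (2). For large $t$, (20) gives $\kappa_\infty(t)\le\eta(t)/(1-\eta(t))$.

For the lower bounds, take $R>t\delta$, $x=(R,0,-R)$ and $Z=\operatorname{diag}x$. Choose $\theta$ with $2^{1/p}R\sin\theta=\delta$, and set $s=\sin^2\theta$ and $\varepsilon=s/(2-2s)$. With $0<\gamma<R-t\delta$, define $F$ by

$$s_F(z)=\varepsilon\|z\|_1+\min(\gamma,|z_1|,|z_2|,|z_3|).$$

This function is symmetric and $L$-Lipschitz with $L=1+3\varepsilon$. Near the ball of radius $t\delta$ about $x$, it equals $\varepsilon(z_1-z_3)$ plus a function of $z_2$. Hence $\sigma_{s_F}(x,t\delta)\ge2^{1/q}\varepsilon$.

On the other hand, both vectors $g^\pm=(\varepsilon,\pm(1+\varepsilon),-\varepsilon)$ belong to $\overline\partial s_F(x)$. A rotation $U$ by $\pm\theta$ in the coordinate plane $(1,2)$ or $(2,3)$ satisfies $\|U\star Z-Z\|_p=\delta$. So $U\star\operatorname{diag}g^\pm\in\partial_\delta F(Z)$ by (1). Use $g^-$ with the two rotations in the plane $(1,2)$, and $g^+$ with the two in the plane $(2,3)$. The average of these four matrices is

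$$\big(\varepsilon-\tfrac12s(1+2\varepsilon)\big)\operatorname{diag}(1,0,-1)=0.$$

Thus $0\in\partial_\delta F(Z)$, and $\kappa_p(t)\ge2^{1/q}\varepsilon/(1+3\varepsilon)=2^{-1/p}/(s^{-1}+\frac12)$. Letting $R\downarrow t\delta$, we get

$$\kappa_p(t)\ge\frac{2^{-1/p}}{2^{2/p}t^2+1/2}\ge\frac1{9t^2}.$$

For $p=\infty$ the middle term is $1/(t^2+\frac12)$, and the limit follows from Theorem 3.4. □

The main point of (1) is that its right side needs no convex hull. For the operator norm, this persists up to an error independent of the dimension. Set

$$\operatorname{Trans}^r_Z=\{O\in\mathbf O(m)\mid\|O\star\operatorname{diag}\lambda(Z)-Z\|_\infty\le r\}.$$

We will cut the spectrum into short intervals, a familiar device in the study of almost commuting matrices. The resulting exponent $2/5$ is not claimed to be optimal.

**Theorem 5.3.** *Let $p=\infty$, let $F$ be an $L$-Lipschitz spectral function, $Z\in\mathbf S(m)$ and $0<\delta\le r$. Then the set $\mathcal G_r=\operatorname{Trans}^r_Z\star\operatorname{diag}\partial_rs_F(\lambda(Z))$ satisfies*

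$$\mathcal G_r\subset\partial_{2r}F(Z),\qquad\partial_\delta F(Z)\subset\mathcal G_r+83L(\delta/r)^{2/5}\mathcal B_1.$$

**Proof.** The first inclusion follows from (18), applied at $O\star\operatorname{diag}\lambda(Z)$ for each $O\in\operatorname{Trans}_Z^r$.

For the second, assume $Z=\operatorname{diag}x$ with $x=\lambda(Z)$, and let $G\in\partial_\delta F(Z)$. By (1), $G$ is a finite sum $\sum c_lv_lv_l^T$ with $\sum|c_l|\le L$, where each $v_l$ is a unit vector with $\|Zv_l-\mu_lv_l\|_2\le\delta$ for some real $\mu_l$.

Let $\rho=\delta^{1/5}r^{4/5}\in[\delta,r]$. Cut $\mathbb R$ into intervals of length $\rho$, with a uniformly random offset. Group the indices $i$ according to the interval containing $x_i$, and let $\mathcal E$ be the map that deletes the off-diagonal blocks of a matrix. Let $w_l$ be the part of $v_l$ in the block of the interval containing $\mu_l$. The numbers $x_i$ and $\mu_l$ are separated with probability at most $|x_i-\mu_l|/\rho$, so $\mathbb E\|v_l-w_l\|_2^2\le\delta/\rho$.

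The map $\mathcal E$ is a contraction for the trace norm and fixes $w_lw_l^T$. Hence

$$\|v_lv_l^T-\mathcal E(v_lv_l^T)\|_1\le2\|v_lv_l^T-w_lw_l^T\|_1\le4\|v_l-w_l\|_2.$$

For some offset we therefore have $\|G-\mathcal EG\|_1\le4L\sqrt{\delta/\rho}$.

Write $\mathcal EG=O\star\operatorname{diag}g$ with $O$ orthogonal and block diagonal, and set $Z'=O\star\operatorname{diag}x$. Then $\|Z'-Z\|_\infty\le\rho$, so $O\in\operatorname{Trans}^r_Z$ and $G\in\partial_{2\rho}F(Z')$. Moreover $g=\operatorname{diag}^*(O^T\star G)$. By (19) at $Z'$, with $t=r/(2\rho)$, the $\ell_1$ distance from $g$ to $\partial_rs_F(x)$ is at most $8\pi^2L\rho^2/r^2$. If $r<2\rho$ this bound holds trivially, since it exceeds $2L$. The two errors add up to $(4+8\pi^2)L(\delta/r)^{2/5}$. □
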